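\documentclass[runningheads,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\limavg}{\ensuremath{\mathsf{LimAvg}}}
\newcommand{\rbst}{\ensuremath{\mathsf{Rbst}_L}}
\newcommand{\cyc}{\circlearrowright}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Strong Runtime Consultants\\ from Linear-Size TSP Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strong Runtime Consultants from Linear-Size TSP Instances}
\institute{}
\maketitle

\begin{abstract}
A \emph{runtime consultant}, introduced by Fisman and Sudit, follows an execution and recommends the next actions that lead to the best value. Their strong consultants for limit average (with cyclic recommendations) and for $\omega$-regular robustness answer in constant time. However, they are built by enumerating cyclic trails or simple cycles, in time up to $2^{O(m\log m)}$ for an automaton with $n$ states and $m$ transitions. We show that for every $2\le K\le\log n$, building these consultants reduces deterministically to $O^*(2^{O((n/K)\log K)})$ instances of the traveling salesperson problem (TSP), each with $O(K^4n)$ cities. This yields a deterministic construction in time $O^*(2^{O(n)})$. Given the counting algorithm behind the 2026 refutation of the Exponential Time Hypothesis, and the TSP results that followed it, the time drops to $O^*(2^{o(n)})$. That construction is randomized for arbitrary binary weights, and deterministic when the alphabet and the weights are polynomially bounded. We also give a converse reduction, and show that deciding whether a letter is a cyclic recommendation for limit average is $\Delta_2^p$-complete.
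\end{abstract}

\section{Introduction}\label{sec:intro}

In runtime verification, a monitor reports that an execution has gone wrong. Fisman and Sudit~\cite{FS} proposed a device that acts earlier. Their \emph{runtime consultant} (RC) tells a controller, at each step, which actions are best for a given value function. A $\leadsto$-RC compares the continuations of the run, and a $\cyc$-RC compares only those that cycle back to the present state. An RC is \emph{strong} if it lists all the best actions.

An RC is computed once, before the execution starts. Most constructions in~\cite{FS} take polynomial time. There are three exceptions: the strong $\cyc$-RC for the limit-average value function \limavg, and the two strong RCs for the robustness value function \rbst\ of an $\omega$-regular property $L$~\cite[Props.~5.7 and~6.4]{FS}. On an automaton with $n$ states and $m$ transitions, the $\cyc$-RCs are built by listing all cyclic trails, in time $2^{O(m\log m)}$, and the $\leadsto$-RC by listing all simple cycles. Here $m$ can be quadratic in $n$, or larger still if letters label parallel transitions. The underlying threshold problems are coNP-complete~\cite{FS}, so polynomial time is unlikely. In this work we ask whether exponential time is needed.

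Our main result is a deterministic reduction from all three constructions to TSP, in which the number of cities does not depend on $m$. For every integer $2\le K\le\log n$ it uses $O^*(2^{O((n/K)\log K)})$ instances with $O(K^4n)$ cities, where $O^*$ hides factors polynomial in the input size. With the classical TSP algorithm, the three RCs can thus be built deterministically in time $O^*(2^{O(n)})$.

Two stronger bounds follow from preprints of 2026, which rest on the counting algorithm that refuted the Exponential Time Hypothesis (ETH). Given those results, the RCs can be built in randomized time
\[
O^*\big(2^{O(n\log\log n/(\log n)^{1/40})}\big)
\]
for every alphabet and all binary weights. If the alphabet and the weights are polynomially bounded, the construction is deterministic and $1/40$ becomes $1/20$. This case includes \rbst\ over any alphabet of polynomial size. The RCs are exact and still answer in constant time. As in the constructions of~\cite{FS}, the periods they compare are cyclic trails for $\cyc$ and simple cycles for $\leadsto$.

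We then show that the connection with TSP goes both ways: subexponential time is possible for the $\cyc$-RC of \limavg\ if and only if it is possible for TSP. Finally, deciding whether this RC recommends a given letter is $\Delta_2^p$-complete, and $\Theta_2^p$-complete for unary weights. So, unlike the threshold problem of~\cite{FS}, it is not in coNP unless NP${}={}$coNP.

\subsubsection*{Related Work}
A cyclic trail is a connected circulation with unit capacities. The closest algorithm we know is that of Mannens, Nederlof, Swennenhuis and Szil\'agyi~\cite{MNSS} for minimum-cost connected flow with capacities. It takes time $O^*(k^{O(k)})$ on graphs with a vertex cover of size $k$, hence $O^*(n^{O(n)})$ in general. Without capacities one obtains the many-visits TSP, for which single-exponential algorithms were given in~\cite{BKMV,KLNSW}. Viewing a solution as a spanning tree completed by a cheapest flow comes from this line of work, which starts with~\cite{CP}. The proximity lemmas of~\cite{KLNSW,MNSS} place an optimum near one cheapest flow; the bound in~\cite{MNSS} sums to $O(n^2)$ edges. We need distance $O(Kn)$, and obtain it by allowing a small family of cheapest flows.

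ETH was refuted in preprints by OpenAI and by Anthropic; we use their counting algorithm as it is formulated in~\cite{KKN,WRI}. Randomized subexponential algorithms for TSP were then found by Jabal Ameli, Mohrin, Nederlof and Wang~\cite{JMNW} and by Wu, Reichman and Itty~\cite{WRI}. Applied to trails through the line graph, they give only $2^{o(m)}$.

Our reduction has the form introduced by Impagliazzo, Paturi and Zane~\cite{IPZ}. It borrows the double counting of the sampling lemma of G\"artner and Welzl~\cite{GW}, the repeated removal of forests of Nagamochi and Ibaraki~\cite{NI}, hashing in the manner of color coding and of multi-level tables~\cite{AYZ,FKS}, and Karp's three-vertex gadget~\cite{Karp}.

Two auxiliary proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

Graphs are directed and may have loops and parallel edges. A \emph{cyclic trail} is a non-empty closed walk that repeats no edge. The \emph{boundary} of an edge set $X$ is the vector $\partial X$ whose entry at $v$ is the in-degree minus the out-degree of $v$ in $X$. We call $X$ \emph{balanced} if $\partial X=0$, and write $V(X)$ for the set of vertices it touches. Connectivity and components ignore directions. A balanced and connected set is \emph{Eulerian}; this includes the empty set. By Euler's theorem, the non-empty Eulerian sets are the edge sets of cyclic trails. For integer edge costs $c$ of any sign, $\opt(G,c)\le0$ denotes the least cost of an Eulerian set of $G$. Logarithms are binary, and $\sd$ is symmetric difference.

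\paragraph{Automata and recommendations}
We view a deterministic automaton as a graph with $n\ge4$ vertices and $m\ge n$ edges. Each edge $e$ has a letter, an integer rank, and an integer weight $\theta(e)$ with $|\theta(e)|\le W$. The \emph{value} of a cyclic trail $\rho$ is the pair $(a(\rho),\mean(\rho))$. Here $a(\rho)$ is $1$ if the least rank on $\rho$ is even and $0$ otherwise, and $\mean(\rho)=\theta(\rho)/|\rho|$.

A \emph{lasso} from a state $q$ consists of a possibly empty simple path $P$ from $q$, the \emph{spoke}, followed by a simple cycle $\rho$. We require that $P$ not end with the last edge of $\rho$, so that the spoke cannot be shortened. The value of the lasso is
\[
\big(a(\rho),\ \mean(\rho),\ \theta(P)-|P|\cdot\mean(\rho)\big).
\]
Values are compared lexicographically.

\begin{definition}[Recommendations]\label{def:rec}
The set $\Sigma^{\cyc}(q)$ consists of the first letters of the cyclic trails from $q$ of highest value. The set $\Sigma^{\leadsto}(q)$ consists of the first letters of the lassos from $q$ of highest value. A \emph{strong} RC returns the respective set for the current state. A \emph{weak} RC returns a subset of it, non-empty whenever possible.
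\end{definition}

This definition follows the constructions and hardness proofs of~\cite{FS}, which attach a set of letters to each state and restrict periods to trails or to simple cycles. Some restriction is needed, since among arbitrary closed walks there may be no best one. For the same reason we take spokes to be simple, a point that~\cite{FS} leaves open. Remark~\ref{rem:variants} treats the alternatives.

For \limavg\ all ranks are $0$. For \rbst\ the input is, as in~\cite{FS}, the robustness automaton of $L$~\cite{FSrob}. An edge has the rank of its target. An edge into a state of negative rank, together with the $\varepsilon$-transition back, counts as one loop. Edges are colored white, green, yellow, red or black, and the score of a path is the pair $(\#\text{white}-\#\text{black},\ \#\text{green}-\#\text{red})$. Robustness is the triple above, with scores in place of weights.

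We give the five colors the weights $5m^2,1,0,-1,-5m^2$, respectively. This preserves the lexicographic order. Indeed, for two mean scores, distinct first coordinates differ by at least $1/m^2$, while second coordinates differ by at most $2$. For the third components of two lassos with the same mean score, the corresponding bounds are $1/m$ and $4m$.

\paragraph{Algorithms for TSP}
A TSP instance is a simple directed graph with integer costs. We call its $N$ vertices \emph{cities} and its Hamiltonian cycles \emph{tours}. The least cost of a tour, or $\infty$ if there is none, can be computed in time $O^*(2^N)$~\cite{Bellman,HK}. Our subexponential bounds, and nothing else in the paper, depend on the following cited results.

\begin{theorem}[{\cite[Thms.~3.2 and~1.1]{WRI}}]\label{thm:cited}
\begin{enumerate}[nosep]
\item Consider a system of Boolean tests with $O(s)$ variables and total arity $O(s)$, in which each test reads at most $s^{9/10}$ variables and can be evaluated in polynomial time. Its satisfying assignments can be counted deterministically in time $O^*(2^{O(s/\sqrt{\log s})})$.
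\item Consequently, a randomized algorithm with running time $O^*(2^{O(N\log\log N/(\log N)^{1/8})})$ decides whether a TSP instance has a tour. If so, it returns a tour, which is optimal with probability at least $2/3$.
\end{enumerate}
\end{theorem}

Item~1 is the counting algorithm that refuted ETH. For short costs, randomness can be avoided by combining tools used in~\cite{WRI}. We claim no novelty for this, and give a proof in Appendix~\ref{app:det}.

\begin{proposition}\label{prop:det}
Given item~1 of Theorem~\ref{thm:cited}, TSP with costs of $O(N^{1/4})$ bits can be solved deterministically in time $2^{O(N\log\log N/(\log N)^{1/4})}$.
\end{proposition}

\section{From consultants to cyclic trails}\label{sec:totrails}

We first dispose of means, ranks and spokes by standard arguments.

\begin{proposition}\label{prop:totrails}
All the sets $\Sigma^{\cyc}(q)$ and $\Sigma^{\leadsto}(q)$ can be computed in polynomial time with an oracle for $\opt$. The queries have $2n$ vertices, $O(m)$ edges, and costs of $O(\log(mW))$ bits.
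\end{proposition}

\begin{proof}
Let $R$ be a non-empty edge set, and subtract $M=1+2\sum_e|c(e)|$ from the cost of each edge of $R$. An edge set now costs at most $\sum_e|c(e)|-|R|M$ if and only if it contains $R$. Thus one query gives the least cost of a cyclic trail containing $R$, or shows that there is none.

To restrict this to simple cycles, split every vertex into an entry and an exit, joined by a single edge of cost $0$. To find the least cost of a simple path from $q$ to $p\ne q$ with first edge $e$, add an edge of cost $0$ from $p$ to $q$, and require both it and $e$. Smaller graphs are padded with isolated vertices.

A cyclic trail has mean at least $j/m^2$ iff its cost under $c=j-m^2\theta$ is at most $0$. Binary search on $j$ therefore finds $\lfloor m^2\lambda\rfloor$, where $\lambda$ is the highest mean of a cyclic trail, or of a simple cycle, containing $R$. This determines $\lambda$, since distinct fractions with denominators at most $m$ differ by at least $1/m^2$. To find the highest \emph{value} through an edge $e$, try each edge $f$ as the one of least rank: delete the edges of smaller rank and require $\{e,f\}$. A cyclic trail can be rotated to start with any of its edges, so this gives $\Sigma^{\cyc}(q)$.

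Next consider lassos that start with an edge $e$ leaving $q$. Those with an empty spoke are simple cycles through $e$. For the others, try each edge $g$ as the last edge of the cycle, and let $\lambda$ be the mean of a simple cycle of highest value through $g$. The best spoke is a simple path that starts with $e$, avoids $g$, ends at the head of $g$, and has least cost under $\lambda-\theta$. After scaling to integers this is one more query. Comparing the results gives $\Sigma^{\leadsto}(q)$. \qed
\end{proof}

\begin{remark}[Other conventions]\label{rem:variants}
If spokes may be arbitrary walks, the last query is replaced by the Bellman--Ford algorithm on the line graph. It finds the best spoke or shows that spoke values are unbounded. One may also insist that a recommended edge $e$ start a best trail that returns to $q$ only at its end, which is the effect of the prefix condition on preferred cyclic extensions in~\cite{FS}. In that case, delete the other edges leaving $q$ when evaluating $e$, and compare with the highest value at $q$. Our time bounds hold for both variants.
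\end{remark}

\section{From cyclic trails to tours}\label{sec:totours}

The obstacle to using a TSP algorithm is that a best trail can be much longer than $n$.

\begin{example}
Take a complete directed graph on $n-1$ states with all weights $1$. Join a further state $q$ to one of them by two opposite edges of weight $0$. A cyclic trail from $q$ with $k$ edges of weight $1$ has mean $k/(k+2)$. The best one therefore uses all $\Theta(n^2)$ edges, and we cannot afford a city for each of its steps.
\end{example}

Throughout this section $G=(V,E)$ is a graph with $n\ge4$ vertices, $m$ edges and integer costs $c$, and $2\le K\le\log n$ is an integer. We describe deterministic polynomial-time procedures that read a \emph{short advice}, meaning a string of $O((n/K)\log K+\log m)$ bits. A procedure may reject its advice. In the end we try all advice strings.

Call a vector of non-negative integers \emph{sparse} if its length and its sum are $K^{O(1)}n$ and it has $O(n/K)$ non-zero entries. A sparse vector fits in a short advice. To see this, list its non-zero entries and the gaps between them in a prefix code that spends $O(\log(2+x))$ bits on the number $x$. By concavity of the logarithm the total is $O((n/K)\log K)$.

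The reduction has four steps. We find an edge set $Z$ from which an optimum can be obtained with few changes. We group the vertices into blocks that stay connected under these changes, so that most of $Z$ lies inside blocks. We distribute the possible changes into bins that are each used at most once. Finally we turn the bins into cities.

\subsection{Getting close to an optimum}

To \emph{perturb} integer costs on items $e_1,\dots,e_k$ is to replace $c(e_i)$ by $2^kc(e_i)+2^{i-1}$. Strict comparisons between sets are preserved, distinct sets get distinct costs, and non-negative costs become positive.

An edge set $Z$ is \emph{tight} if it is cheapest among the sets with boundary $\partial Z$. We use two standard facts on minimum-cost flows~\cite{AMO}. A tight set with a given boundary can be found in polynomial time, if one exists. Moreover, $Z$ is tight iff there is a \emph{potential} $\pi:V\to\mathbb Z$ for which the reduced cost $c_\pi(e)=c(e)+\pi(\mathrm{tail}(e))-\pi(\mathrm{head}(e))$ is at most $0$ on $Z$ and at least $0$ outside $Z$. The \emph{residual graph} of $Z$ is obtained from $G$ by reversing the edges of $Z$.

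The next lemma is the core of the reduction. It gathers a scattered boundary on few vertices, while keeping the set tight and changing few edges.

\begin{lemma}[Gathering]\label{lem:gather}
Let $Z$ be tight, and suppose its residual graph has at least $n$ edges from $u$ to $v$ for all $u\neq v$. Let $r\in\mathbb N^V$ have sum at most $n$. Then there are a tight set $Z'$ and a vector $r'\in\mathbb N^V$, with the same sum as $r$ and at most $n/K$ non-zero entries, such that
\[
\partial Z'=\partial Z-r+r'\qquad\text{and}\qquad |Z\sd Z'|\le Kn .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be a potential for $Z$, and give the residual copy of $e$ the length $\ell(e)=|c_\pi(e)|$. For a set $Y$ of residual edges, let $Z\sd Y$ be the result of toggling the corresponding edges of $G$. Then
\begin{equation}\label{eq:toggle}
\partial(Z\sd Y)=\partial Z+\partial Y,\qquad c_\pi(Z\sd Y)=c_\pi(Z)+\ell(Y).
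\end{equation}
For a non-empty $S\subseteq V$, call $Y$ an \emph{$S$-drain} if $r(u)+\partial Y(u)\le0$ for every $u\notin S$. An $S$-drain exists by the assumption on the residual graph. Let $Y_S$ be the unique shortest one under the perturbed lengths, and put $r_S=r+\partial Y_S$.

Place $r(u)$ tokens on each vertex $u$. Move them one at a time along unused edges of $Y_S$, stopping each as soon as it is in $S$. The drain inequality ensures that no token gets stuck outside $S$. The edges used form an $S$-drain, and perturbed lengths are positive, so all of $Y_S$ is used. It follows that no edge of $Y_S$ has its tail in $S$, and that $r_S$ is the final distribution of the tokens. In particular $r_S$ is non-negative, vanishes outside $S$, and has the same sum as $r$.

Every $Y$ with $\partial Y=\partial Y_S$ is an $S$-drain, so $\ell(Y)\ge\ell(Y_S)$. On sets with equal boundaries, $c$ and $c_\pi$ differ by a constant. By~\eqref{eq:toggle}, the set $Z\sd Y_S$ is therefore tight, with boundary $\partial Z-r+r_S$. It remains to find a small $S$ for which $Y_S$ is small.

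Let $v\notin S$ and $S'=S\cup\{v\}$. We claim that \emph{every edge of $Y_S$ entering $v$ belongs to $Y_{S'}$}. Suppose $e$ is a counterexample. Form a graph from $Y_{S'}\setminus Y_S$ and the reversals of the edges of $Y_S\setminus Y_{S'}$. Its boundary is $r_{S'}-r_S$, which vanishes outside $S'$. Hence the reversal of $e$, which leaves $v$, extends in this graph to a trail $\Gamma$ ending in $S'$. Toggle the edges underlying $\Gamma$ in both $Y_S$ and $Y_{S'}$. This gives sets $Y_1\neq Y_S$ and $Y_2$ with
\[
\partial Y_1=\partial Y_S+\partial\Gamma,\qquad \partial Y_2=\partial Y_{S'}-\partial\Gamma .
\]
The vector $\partial\Gamma$ vanishes outside $S'$ and is at most $0$ at $v$. So $Y_1$ is an $S$-drain and $Y_2$ is an $S'$-drain. Edges were only exchanged between the two sets, so their total perturbed length has not changed. But $Y_1$ is strictly longer than $Y_S$, and $Y_2$ is no shorter than $Y_{S'}$. This contradiction proves the claim.

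The out-degree of $v$ in $Y_S$ equals $r(v)$ plus its in-degree in $Y_S$. By the claim this is at most $r_{S\cup\{v\}}(v)$. Summing over all sets of size $s=\lfloor n/K\rfloor$ gives
\[
\sum_{|S|=s}|Y_S|\ \le\ \sum_{|S|=s}\sum_{v\notin S}r_{S\cup\{v\}}(v)
\ =\sum_{|S'|=s+1}\sum_{v\in S'}r_{S'}(v)\ \le\ n\binom{n}{s+1}.
\]
Thus some $S$ of size $s$ has $|Y_S|\le n(n-s)/(s+1)\le Kn$. Take $Z'=Z\sd Y_S$ and $r'=r_S$. \qed
\end{proof}

A short advice cannot list the vertices that an optimum visits. For this reason we approximate a larger balanced set, of which the optimum is one component.

\begin{proposition}\label{prop:near}
A polynomial-time procedure computes a set $Z\subseteq E$ from a short advice, with the following guarantee. If $\opt(G,c)<0$, then for some advice there is a balanced set $\widehat X\subseteq E$ such that $|\widehat X\sd Z|\le3Kn$ and some component $X$ of $\widehat X$ has cost $\opt(G,c)$.
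\end{proposition}

\begin{proof}
For all $u\ne v$ add $n^2+n$ dummy edges from $u$ to $v$, each of cost $1+2\sum_{e\in E}|c(e)|$. Then perturb all costs. A set with a dummy edge is more expensive than any set without one. Let $X$ be the cheapest Eulerian set. It is non-empty, has no dummy edge, and is optimal for the original costs. Let $T$ be a spanning tree of $X$, or one loop of $X$ if $|V(X)|=1$. Let $\widehat X$ be the cheapest balanced set containing $T$. It costs no more than $X$, so it has no dummy edge either.

Let $X_0$ be the component of $\widehat X$ containing $T$. It is Eulerian, so $X$ costs no more than $X_0$. Since $V(X)\subseteq V(X_0)$, the union $(\widehat X\setminus X_0)\cup X$ is disjoint. This union is balanced, contains $T$, and costs no more than $\widehat X$. By uniqueness it equals $\widehat X$, so $X=X_0$.

The set $\widehat X\setminus T$ is tight in the graph without $T$; let $\pi$ be a potential for it. Obtain $Z_0$ from $\widehat X$ by deleting the edges of $T$ with positive reduced cost. Then $\pi$ shows that $Z_0$ is tight in the whole graph. At most $n$ edges were deleted, so $\partial Z_0=r_1-r_2$ for some $r_1,r_2\in\mathbb N^V$ of sum at most $n$.

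Lemma~\ref{lem:gather}, applied to $Z_0$ and $r_1$, gives a tight set $Z_1$ with boundary $r_1'-r_2$. At most $Kn\le n^2$ edges change, so $n$ dummy edges between each ordered pair remain outside $Z_1$. Reversing all edges of the graph preserves tightness and negates boundaries. We may thus apply the lemma in the reversed graph, to $Z_1$ and $r_2$. The result is a tight set $Z_2$ whose boundary, in the original orientation, is $r_1'-r_2'$. It satisfies $|\widehat X\sd Z_2|\le n+2Kn\le3Kn$.

The advice consists of the sparse vectors $r_1'$ and $r_2'$. The procedure computes the unique tight set with boundary $r_1'-r_2'$ and drops its dummy edges. \qed
\end{proof}

\subsection{Blocks that stay connected}

The set $Z$ may be dense, but only $O(Kn)$ of its edges are missing from $\widehat X$. We use this to find a part of $Z$ that lies in $\widehat X$ and accounts for almost all of its connectivity.

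\begin{proposition}\label{prop:blocks}
A polynomial-time procedure computes a set $F\subseteq Z$ from $Z$ and a short advice, with the following guarantee. For every $D\subseteq Z$ with $|D|\le3Kn$ there is an advice for which $F\cap D=\emptyset$ and at most $K|D|$ edges of $Z$ join different components of $(V,F)$.
\end{proposition}

\begin{proof}
Start with $F=\emptyset$ and a pool containing all of $Z$. Repeat the following while some pool edge joins different components of $(V,F)$. By a fixed rule, choose a maximal set $T$ of pool edges that forms a forest when these components are contracted, and remove $T$ from the pool. Call $T$ \emph{good} if $|T\cap D|\le|T|/K$, and \emph{bad} otherwise. If $T$ is good, add $T\setminus D$ to $F$.

At the end, an edge of $Z$ between different components lies either in a bad forest or in $T\cap D$ for a good forest $T$. In both cases a forest $T$ contributes at most $K|T\cap D|$ such edges. The forests are disjoint, so the total is at most $K|D|$.

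To run this process without knowing $D$, we need one bit for each forest, set if the forest is good, and one bit for each edge of a good forest, set if the edge is in $D$. There are at most $|D|$ bad forests. When a good forest $T$ is removed, maximality implies that the ends of every remaining pool edge are connected in $F\cup T$. As $T\setminus D$ joins $F$, every later forest has at most $|T\cap D|\le|T|/K$ edges. Hence there are at most $1+\log n$ good forests. They have at most $2n$ edges in total, and at most $2n/K$ of these are in $D$. The bits therefore form a sparse vector. \qed
\end{proof}

\subsection{Bins that are used once}

A tour visits a city once, whereas a trail may leave a vertex many times. We therefore split the edges leaving each vertex into bins. The proof, by repeated hashing, is in Appendix~\ref{app:bins}.

\begin{proposition}\label{prop:bins}
Let $A$ be a set of at most $m$ edges on $V$. From $A$ and a short advice, a polynomial-time procedure partitions $A$ into $O(K^4n)$ bins, each consisting of edges with a common tail. For every $Y\subseteq A$ with $|Y|\le3Kn$ there is an advice for which no bin contains two edges of $Y$.
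\end{proposition}

\subsection{The reduction}

\begin{theorem}[Cyclic trails reduce to TSP]\label{thm:reduction}
Given $G$, $c$, $K$ and a short advice, a polynomial-time procedure either rejects or outputs a TSP instance with between $n$ and $O(K^4n)$ cities and costs of absolute value at most $\sum_e|c(e)|$. Moreover:
\begin{enumerate}[nosep]
\item For every advice, every tour costs at least $\opt(G,c)$.
\item If $\opt(G,c)<0$, then for some advice some tour costs $\opt(G,c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute $Z$ and $F$ by Propositions~\ref{prop:near} and~\ref{prop:blocks}. A \emph{block} is the vertex set of a component of $(V,F)$. For a block $U$, let $Z_U$ be the set of edges of $Z$ with both ends in $U$. Let $Z_\times$ be the set of edges of $Z$ between blocks. Reject unless $|Z_\times|\le3K^2n$ and $\|\partial Z\|_1\le6Kn$.

\smallskip\noindent\emph{Replacing the inside of each block.}
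We build a graph $H$ on $V$ with two kinds of edges.
\begin{itemize}[nosep]
\item Each block $U$ has a set $M_U$ of new, \emph{mandatory} edges. It consists of a cycle through all vertices of $U$ (a loop if $|U|=1$) and $\|\partial Z_U\|_1/2$ further edges inside $U$, chosen so that $\partial M_U=\partial Z_U$. One edge of $M_U$ costs $c(Z_U)$ and the others cost $0$.
\item The \emph{optional} edges are the edges of $(E\setminus Z)\cup Z_\times$ with their original costs, and, for every block $U$ and $e\in Z_U\setminus F$, the reversal of $e$ with cost $-c(e)$.
\end{itemize}
There are $n+\|\partial Z-\partial Z_\times\|_1/2=O(K^2n)$ mandatory edges. Call an Eulerian set of $H$ \emph{full} if it contains $M_U$ for every block $U$ that it touches.

Let $Y$ be full. Replace each $M_U\subseteq Y$ by $Z_U$, and cancel every reversed edge against its original. The result is a subset of $E$ with the same boundary and cost as $Y$. It touches no new block, contains all edges of $F$ in the blocks touched by $Y$, and has the same edges between blocks as $Y$. It is therefore connected. So every full set costs at least $\opt(G,c)$.

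Conversely, suppose $\opt(G,c)<0$. Take the advice and the sets $X,\widehat X$ of Proposition~\ref{prop:near}, and the advice of Proposition~\ref{prop:blocks} for $D=Z\setminus\widehat X$. The procedure does not reject, since $\|\partial Z\|_1\le2|\widehat X\sd Z|$. We have $F\subseteq\widehat X$, and $X$ is a component of $\widehat X$. Hence every block is contained in $V(X)$ or disjoint from it, and $Z_U\setminus X\subseteq D$ for each block $U\subseteq V(X)$. Let $Y^*$ consist of $X\setminus Z$, of $X\cap Z_\times$, and, for each block $U\subseteq V(X)$, of $M_U$ and the reversals of the edges of $Z_U\setminus X$. These reversals are in $H$ because $D\cap F=\emptyset$.

The set $Y^*$ has the same boundary, the same cost and the same edges between blocks as $X$. Each $M_U$ connects its block, so $Y^*$ is full. Its optional edges outside $Z_\times$ come from distinct edges of $\widehat X\sd Z$, so there are at most $3Kn$ of them.

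\smallskip\noindent\emph{Forming bins.}
Apply Proposition~\ref{prop:bins} to the optional edges outside $Z_\times$. Put every other edge of $H$ in a bin of its own. This gives at least $n$ and at most $O(K^4n)$ bins. To each bin of optional edges add an \emph{idle loop} of cost $0$ at its tail. The \emph{group} of a block is the set of bins whose tail lies in that block. A \emph{schedule} is a cyclic trail that uses at most one edge from each bin, and whose bins form a union of groups.

If a schedule touches a block, it uses a bin of its group, and hence all of them. So deleting the idle loops from a schedule leaves a full set of the same cost. In the other direction, for a suitable advice the edges of $Y^*$ lie in distinct bins. Since $Y^*$ visits every vertex of each block it touches, we can add the idle loops of the unused bins in the groups of these blocks. This gives a schedule of cost $\opt(G,c)$.

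\smallskip\noindent\emph{Forming cities.}
The last part of the advice names a root bin $B_0$. The root gets two cities $B_0^-,B_0^+$. Every other bin $B$ gets three cities $B^-,B^\circ,B^+$ and the four edges $B^-\rightleftarrows B^\circ\rightleftarrows B^+$ of cost $0$. We add two further kinds of edges.
\begin{itemize}[nosep]
\item There is a \emph{move} from $B^+$ to $C^-$ if some edge of the bin $B$ ends at the tail of the bin $C$. Its cost is the least cost of such an edge.
\item \emph{Skips} cost $0$. Order the bins of each group other than that of $B_0$, and add a skip from $B^-$ to $C^+$ whenever $C$ directly follows $B$. Also add a skip from $B^-$ to $C^+$ whenever $B$ is the root or the last bin of such a group, and $C$ is the root or the first bin of such a group.
\end{itemize}

The only neighbors of $B^\circ$ are $B^-$ and $B^+$. So a tour crosses each triple either forwards, as $B^-B^\circ B^+$, or backwards. Follow a tour from $B_0^+$. It must start with a move. A triple entered by a move is crossed forwards and left by a move, and this continues until $B_0^-$. From there the tour must take a skip. A triple entered by a skip is crossed backwards and left by a skip, and this continues until $B_0^+$.

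Skips enter a group only at its first bin and leave it only from its last bin. Thus the bins crossed backwards form a union of groups, and so do the remaining bins. The edges that define the moves of the tour therefore form a schedule of the same cost. This proves item~1.

Finally, any schedule that uses $B_0$ gives a tour of no greater cost: follow its bins by moves, and then pass through the unused groups by skips. Taking for $B_0$ a bin of the schedule obtained from $Y^*$, and using item~1, proves item~2. \qed
\end{proof}

\section{Runtime consultants for \texorpdfstring{\limavg}{LimAvg} and robustness}\label{sec:rc}

\subsection{Constructing the consultants}

The following theorem collects the bounds. It improves the constructions in~\cite[Prop.~5.7(3) and Prop.~6.4]{FS}.

\begin{theorem}[RCs for \limavg\ and \rbst]\label{thm:main}
Consider the strong $\cyc$-RC for \limavg\ and the strong $\cyc$- and $\leadsto$-RCs for \rbst, as in Definition~\ref{def:rec}, on an automaton with $n$ states, $m$ transitions and weights bounded by $W$. Each can be constructed, with constant running time per step, in the following ways.
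\begin{enumerate}[nosep]
\item For every integer $2\le K\le\log n$, deterministically in time $O^*(2^{O((n/K)\log K)})$ with an oracle for TSP on $O(K^4n)$ cities.
\item Deterministically in time $O^*(2^{O(n)})$.
\item Given Theorem~\ref{thm:cited}, in randomized time $O^*(2^{O(n\log\log n/(\log n)^{1/40})})$, with error probability at most $2^{-n}$.
\item Given Theorem~\ref{thm:cited}, and if $\log(mW)=O(n^{1/4})$, deterministically in time $2^{O(n\log\log n/(\log n)^{1/20})}$. For \rbst\ the condition is just $\log m=O(n^{1/4})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Answer each query of Proposition~\ref{prop:totrails} by running Theorem~\ref{thm:reduction} on all $2^{O((n/K)\log K)}m^{O(1)}$ advice strings. The answer is the minimum of $0$ and the optimal tour costs. Store the resulting set of letters with each state. At runtime the RC follows one transition and returns the stored set. This proves item~1.

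For item~2 take $K=2$ and use~\cite{Bellman,HK}.

For item~3 take $K=\lceil(\log n)^{1/40}\rceil$ and use item~2 of Theorem~\ref{thm:cited}. The total exponent is
\[
O\Big(\frac{n\log K}{K}+\frac{K^4n\log\log n}{(\log n)^{1/8}}\Big)
=O\Big(\frac{n\log\log n}{(\log n)^{1/40}}\Big).
\]
Repeat each TSP call polynomially many times and keep the cheapest tour. A union bound over all calls then gives the stated error probability.

For item~4 take $K=\lceil(\log n)^{1/20}\rceil$. The instances have $N\ge n$ cities and costs of $O(\log(mW))=O(N^{1/4})$ bits. So Proposition~\ref{prop:det} applies, and the calculation is the same with $1/4$ in place of $1/8$. For \rbst\ we have $W=5m^2$. \qed
\end{proof}

\subsection{A converse reduction}

We now reduce TSP to the construction of an RC. The device of penalizing one vertex, so that long cycles are preferred, is taken from~\cite[Prop.~6.3]{FS}. Recall that $\Delta_2^p$ and $\Theta_2^p$ denote polynomial time with polynomially and logarithmically many NP queries, respectively.

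\begin{proposition}[Hardness of $\cyc$-RCs for \limavg]\label{prop:hard}
\begin{enumerate}[nosep]
\item A strong $\cyc$-RC for \limavg\ can be constructed in time $O^*(2^{\varepsilon n})$ for every $\varepsilon>0$ iff TSP can be solved in time $O^*(2^{\varepsilon N})$ for every $\varepsilon>0$. The same holds for weak RCs, and for deterministic as well as randomized algorithms.
\item For \limavg, deciding whether $\sigma\in\Sigma^{\cyc}(q)$ is $\Delta_2^p$-complete with binary weights and $\Theta_2^p$-complete with unary weights.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a TSP instance, shift its costs into a range $[0,W]$, and fix a city $u$. Negate the costs to obtain weights. Split every city into an entry and an exit, joined by an edge of weight $0$, except that at $u$ the weight is $-M$ with $M=N^2W+1$. Give each edge its own letter, and send missing transitions to a sink.

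Cyclic trails through the exit of $u$ correspond to simple cycles through $u$. A cycle with $k$ cities and cost $x$ gets the mean $-(M+x)/(2k)$. Since $(M+NW)/N<M/(N-1)$, every tour beats every shorter cycle. Thus, if a tour exists, the letters recommended at the exit of $u$ are exactly the edges leaving $u$ on optimal tours.

1. Given a weak RC, keep one recommended edge leaving $u$ and delete the others. Doing this for each city in turn leaves an optimal tour, if there is a tour at all. This takes $N$ constructions on $2N+1$ states. The other direction is item~1 of Theorem~\ref{thm:main}, with $K$ a large enough constant. Randomized calls are repeated to reduce their error.

2. Find the highest mean of a cyclic trail through $q$, and of one through the edge labeled $\sigma$ that leaves $q$. By binary search, as in Proposition~\ref{prop:totrails}, this takes $O(\log(mW))$ NP queries. Both upper bounds follow.

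For hardness we use the textbook reduction from 3SAT to directed Hamiltonicity~\cite{Sipser}. For every variable $x_i$ it has a city with exactly two outgoing edges, $t_i$ for true and $f_i$ for false, and the tours induce exactly the satisfying assignments. Edges whose cost is not given below cost $0$.

It is $\Delta_2^p$-complete to decide whether a formula $\varphi(x_1,\dots,x_k)$ is satisfiable with $x_k$ true in its lexicographically largest satisfying assignment~\cite{Krentel}. Replace $\varphi$ by the satisfiable formula $(x_0\wedge\varphi)\vee(\neg x_0\wedge\neg x_k)$, which has the same answer, and convert it to 3CNF with auxiliary variables. Give $f_i$ the cost $2^{k-i}$ for $0\le i\le k$. The answer is positive iff $t_k$ lies on an optimal tour, that is, iff $t_k$ is recommended when $u$ is its tail.

It is $\Theta_2^p$-complete to decide whether a given vertex $k$ of a graph lies in some minimum vertex cover~\cite{HSV}. Take a clause $x_i\vee x_j$ for each edge $\{i,j\}$, and give every $t_i$ the cost $1$. Again the answer is positive iff $t_k$ is recommended, and now all weights are polynomially bounded. \qed
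\end{proof}

\section{Conclusions}\label{sec:concl}

We have reduced the three exponential constructions of~\cite{FS} to TSP instances whose number of cities depends only on the number of states. Their cost drops to $O^*(2^{O(n)})$ by classical means, and to $O^*(2^{o(n)})$ given the algorithms that followed the refutation of ETH. The subexponential construction is randomized when the alphabet or the weights are very large. By Proposition~\ref{prop:hard}, a deterministic subexponential construction for \limavg\ in full generality exists exactly if TSP has a deterministic subexponential algorithm.

The bounds are asymptotic, and we have not optimized their constants. Lowering the factor $K^4$ would bring the exponent closer to that of TSP. It would also be useful to have a direct $O^*(c^n)$ construction with a small base $c$.

\appendix
\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

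We use~\cite[Lemma~3.1]{WRI}. For $3\le d\le N$ it lists, in time $O^*(2^{O((N/d)\log d)})$, spanning subgraphs with at most $128Nd$ edges and with all in- and out-degrees at most $64d^2$. If the instance has a tour, one of these subgraphs contains an optimal tour. Assume $N$ is large and take $d=\lceil(\log N)^{1/4}\rceil$. By binary search, it suffices to count the tours of cost at most a threshold $z$ in each subgraph. We use a signed count of cycle covers, an idea that~\cite{WRI} attributes to Hajiaghayi and Mittal.

Consider the pairs $(x,y)$ in which $x$ is a cycle cover of cost at most $z$, and $y$ is a union of cycles of $x$ that avoid city $1$. Give a pair the sign $(-1)^k$, where $k$ is the number of cycles in $y$. For a fixed $x$, the signs sum to $1$ if $x$ is a tour and to $0$ otherwise. The set $y$ is a permutation of the cities it touches, so $k\equiv|y|+\mathrm{inv}(y)\pmod2$. Here $\mathrm{inv}(y)$ counts the pairs of edges $(u,v),(u',v')$ of $y$ with $u<u'$ and $v>v'$.

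Introduce two variables for each edge, one for $x$ and one for $y$. A test at each city checks that $x$ has in- and out-degree $1$ there, that $y\subseteq x$, and that $y$ has equal in- and out-degree, which must be $0$ at city $1$.

Split the cities into $O(N^{1/3})$ intervals of length $O(N^{2/3})$. For each interval $i$, one test reads the edges with tail in $i$. It forces auxiliary variables to record their total cost in $x$, the parity of their inversions in $y$, and, for each interval $j$, the parity $p_{ij}$ of the number of edges of $y$ from $i$ to $j$. For each interval $j$, one test reads the edges with head in $j$, and records the parity of those inversions among them whose tails lie in different intervals. The remaining inversions have parity $\sum_{i<i',\,j>j'}p_{ij}p_{i'j'}$. A last test reads all $O(N^{2/3})$ auxiliary variables, checks the cost bound, and prescribes the parity of $|y|+\mathrm{inv}(y)$.

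The auxiliary variables are determined by $(x,y)$. Hence the number of tours of cost at most $z$ is the count for even parity minus the count for odd parity. With $s=Nd$, the system has $O(s)$ variables and total arity $O(s)$, and each test has arity $O(N^{2/3}d^2)\le s^{9/10}$. By item~1 of Theorem~\ref{thm:cited} the total time is $2^{O((N/d)\log d+Nd/\sqrt{\log N})}$, which is within the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:bins}}\label{app:bins}

For a prime $p$, let $h(x)=(\alpha x+\beta)\bmod p$, with $\alpha\ne0$ and $\beta$ chosen uniformly modulo $p$. For distinct $x,x'\in\{0,\dots,p-1\}$ and every $t\ge1$, the probability that $h(x)\equiv h(x')\pmod t$ is at most $1/t$~\cite{CW}.

Put $k=3Kn$ and $J=K^2$. Number the edges of $A$ and take a prime between $m$ and $2m$. Some such $h$, reduced modulo $k^2$, is injective on $Y$, since the expected number of colliding pairs is below $1$. The advice specifies it with $O(\log m)$ bits, and we use its values as labels of the edges. All later hash functions act on the labels, with a prime between $k^2$ and $2k^2$, so each takes $O(\log n)$ bits.

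We proceed in rounds $i=0,1,\dots$. At first there are $n$ bins, one for each tail, and all are \emph{active}. Write $y_B=|B\cap Y|$, and let $k_i$ be the sum of $y_B$ over the bins active in round $i$, so that $k_0\le k$. In each round we choose one hash function $h$. We split every active bin $B$ according to $h\bmod t_B$, where
\[
t_B=J^2\big(1+\lfloor y_B/J\rfloor\big),\qquad\text{so that}\qquad Jy_B\le t_B\le J^2+Jy_B .
\]
The new bins with at least two edges of $Y$ are active in the next round, and the others are final. For a random $h$, the expectation of $k_{i+1}$ is at most $\sum_By_B(y_B-1)/t_B\le k_i/J$. Choose an $h$ with $k_{i+1}\le k_i/J$. After $O(\log n)$ rounds no bin is active, and $\sum_{i\ge1}k_i\le2k/J$.

Round $0$ creates at most $J^2n+Jk$ bins. A round $i\geq 1$ has at most $k_i$ active bins and creates at most $(J^2+J)k_i$. The total is $O(J^2n+Jk)=O(K^4n)$. Empty bins are discarded at the end.

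Number the bins in order of creation. To run the process without knowing $Y$, the procedure needs three more pieces of advice. The first is the list of hash functions, which takes $O(\log^2n)$ bits. The second marks the bins that are active after round $0$, of which there are at most $2k/J$. The third gives $\lfloor y_B/J\rfloor$ for each active bin, and these numbers sum to at most $2k/J$. Since $k/J=3n/K$, the last two are sparse vectors, so the advice is short. The procedure rejects any advice that exceeds the above bounds on rounds or bins. \qed

\end{document}
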